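# A strongly coupled next generation neural field: Saltatory invasion of the rest state outruns travelling waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a neural field model, the speed at which activity invades quiescent tissue is usually computed as the speed of a travelling front. We show that this can be wrong by an arbitrarily large factor in the next generation neural field of Byrne, Avitabile and Coombes. We work on the line, with one excitatory conductance, an exponential kernel and an alpha-function synapse. We first prove that travelling waves invading a stable low-conductance state obey a speed limit independent of the coupling strength $\kappa$ and of the synaptic time scale. Such a wave exists whenever the lowest uniform state is stable and an equal-area condition favours activity. We then take excitable neurons whose threshold lies below the synaptic reversal potential, and let $\kappa\to\infty$ with $\kappa\Delta\to0$, where $\Delta$ measures heterogeneity. The largest speed of a wave invading the rest state tends to the gap between reversal potential and threshold. Nevertheless, every smooth, compactly supported, suprathreshold voltage kick with a unique nondegenerate maximum launches an invasion of speed $(1+o(1))\,4\log\kappa/(5T_*)$. Here $T_*$ is the least latency with which a resting neuron can fire in response to one synaptic pulse. The invasion advances by narrow synchronous volleys, whose size, spacing and period we determine.

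## I. Introduction

When inhibition is blocked in a cortical slice, a brief local stimulus can recruit the whole preparation [1]. The speed of this recruitment can be both measured in tissue and calculated in a model, and it is of direct interest for the spread of seizures.

The calculation is normally done in a neural field of Wilson–Cowan or Amari type [2, 3], by finding a travelling front. For a bistable excitatory field with a first order synapse and an increasing firing rate function, this is supported by theorems. Ermentrout and McLeod [4] proved that there is a unique monotone front, whose direction is set by an equal-area rule. Chen [5] proved that it attracts front-like initial data. Since the synapse provides the only time scale, the speed is inversely proportional to the synaptic time constant.

Travelling waves are also central to the theory of spiking networks. Ermentrout [6] found a fast and a slow wave in integrate-and-fire networks in which each cell fires once. Such pairs were constructed for $\theta$-neurons by Osan, Rubin and Ermentrout [7] on the line, and by Katriel [8] on a ring, where the fast speed diverges with the coupling strength. Propagation by jumps, known as lurching or saltatory propagation, occurs in thalamic rebound models [9]. The closest precedent for the present work is due to Golomb and Ermentrout [10]. They showed that a synaptic delay can make a one-spike integrate-and-fire network lurch, at a speed that is logarithmic in the coupling strength for an exponential kernel. In their model the continuous waves have logarithmic speed too.

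Next generation models are obtained from networks of $\theta$-neurons by the Ott–Antonsen reduction [11–14], and they keep track of synchrony. Byrne, Avitabile and Coombes [15] introduced a field of this kind with conductance-based synapses. They computed its fronts by numerical continuation, noting that the Heaviside construction of Amari is no longer available. Later work has produced efficient methods for following waves and periodic states on a ring [16–18]. We know of no theorem on invasion for the model of [15], for which no comparison principle is available.

Here we prove that travelling waves need not govern invasion in this model. The reason is shunting. An excitatory conductance pulls the voltage towards the reversal potential, and if it grows too quickly it holds the voltage there and prevents a spike. This limits the speed of any travelling wave entering a stable low-conductance state. An invasion can escape the limit by leaving nearby cells clamped and igniting distant ones. We show that this is the response to a generic localised suprathreshold kick when the neurons are excitable, the reversal potential is above threshold, $\kappa$ is large and $\kappa\Delta$ is small. No delay is present, and no restriction is placed on how often a cell may fire.

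The model and three basic estimates are given in §II. In §III we prove the speed limit, construct travelling waves, and find the sharp limit for strong coupling. The main result, Theorem 3, is stated and proved in §IV. We discuss its scope in §V. Two longer single-neuron calculations are placed in the appendices.

## II. The Model

We consider the single-conductance model used for fronts in [15]. Each point $x\in\mathbb R$ carries an infinite population of quadratic integrate-and-fire neurons. Their drives have a Lorentzian distribution with centre $\eta_0$ and half width $\Delta>0$. They share a conductance $g$ with reversal potential $v>0$. Following [14], we replace the Kuramoto order parameter $z$ by
$$Z=i\frac{1-z}{1+z}=V+i\pi r,$$
where $V$ is the mean voltage and $r>0$ is the firing rate. The model becomes
$$\partial_tZ=Z^2+\eta_0+i\Delta+g(v-Z),\qquad (1+\tau\partial_t)^2g=\kappa\,w\otimes r, \tag{1}$$
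where $\kappa,\tau>0$, $w(x)=e^{-|x|}/2$, and $\otimes$ is spatial convolution. In real form,
$$\dot r=\Delta/\pi+(2V-g)r,\qquad \dot V=V^2-\pi^2r^2+\eta_0+g(v-V). \tag{2}$$

All our solutions have a past extending to $t=-\infty$, and the synaptic equation is understood as
$$g=w\otimes q,\qquad q(x,t)=\kappa\int_0^\infty s(t')\,r(x,t-t')\,dt',\qquad s(t)=\tau^{-2}te^{-t/\tau}. \tag{3}$$
The function $j=g+\tau\dot g$ is given by the same formula with $\tau^{-1}e^{-t/\tau}$ in place of $s$. Since $r>0$,
$$|g_x|\le g,\qquad |j_x|\le j,\qquad g_{xx}=g-q,\qquad \tau\dot g\ge-g. \tag{4}$$
Spikes fired before time $0$ contribute $e^{-t/\tau}[g(x,0)+tj(x,0)/\tau]$ to $g(x,t)$ for $t\geq0$. Throughout, $C$ and $m$ denote large and small positive constants.

### A. Uniform states

The uniform steady states are given by
$$g_*=\kappa r_*,\qquad r_*=f(g_*),\qquad f(g)=\frac1\pi\operatorname{Re}\sqrt{\eta_0+i\Delta+vg-g^2/4}. \tag{5}$$
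The function $f$ increases for $g<2v$ and decreases for $g>2v$. We call a state *low-conductance* if $g_*\le2v$. Whenever there are several uniform states, the lowest has this property.

Put $\gamma=g_*-2V_*=\Delta/(\pi r_*)$. Linearising (2) gives the dispersion relation
$$(1+\tau\lambda)^2\left[(\lambda+\gamma)^2+4\pi^2r_*^2\right]=\widehat w\,g_*(2v-g_*-\lambda), \tag{6}$$
where the Fourier transform $\widehat w$ ranges over $(0,1]$. The state is *stable* if all roots have negative real part for every such $\widehat w$.

By the *strong coupling limit* we mean
$$\eta_0=-\alpha^2,\quad 0<\alpha<v,\qquad \kappa\to\infty,\quad \delta:=\kappa\Delta\to0, \tag{7}$$
with $\alpha,v,\tau$ fixed. An isolated neuron with drive $\eta_0$ then rests at $-\alpha$ and has threshold $\alpha$. A statement holds *for strong coupling* if it holds for all sufficiently large $\kappa$ and all sufficiently small $\delta>0$, with no relation imposed between the two.

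For strong coupling, the implicit function theorem gives a *rest state* with
$$V_*\to-\alpha,\qquad r_*/\Delta\to1/(2\pi\alpha),\qquad g_*=O(\delta).$$
It is stable by (6). Some bound on $\delta$ is unavoidable for large $\kappa$, since a low-conductance state can exist only if $\kappa f(0)\le2v$.

### B. Oscillator form

The classical linearisation of a Riccati equation, $Z=v-\dot\phi/\phi$, gives
$$\ddot\phi+(g-2v)\dot\phi+(k^2+i\Delta)\phi=0,\qquad k^2=v^2+\eta_0. \tag{8}$$
The conductance appears only as friction. Since $\frac{d}{dt}\arg\phi=-\pi r$, the number of spikes per neuron, $\int r\,dt$, is the number of half turns made by $\phi$.

The quantity $W=\pi r|\phi|^2$ satisfies $\dot W=(2v-g)W+\Delta|\phi|^2$. Hence $\phi$ does not vanish, and on bounded time intervals $Z$ stays in a compact subset of the upper half plane as long as $g$ is bounded.

The term containing $g\ge0$ can only decrease $|\phi|^2+|\dot\phi|^2$. Suppose that the initial data for (8) are bounded and have imaginary parts $O(\Delta)$. Applying Gronwall's inequality to $\phi$, and then to $\operatorname{Im}\phi$, gives
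$$|\phi|+|\dot\phi|\le C,\qquad |\operatorname{Im}\phi|+|\operatorname{Im}\dot\phi|\le C\Delta,\qquad r\le C\Delta/|\phi|^2 \tag{9}$$
on bounded time intervals, with $C$ independent of $g$.

**Lemma 1 (bounded firing).** *For any $g(t)\ge0$, every solution of (2) satisfies $\int_t^{t+1}r\le C$. The constant depends only on $v$, $\eta_0$ and an upper bound for $\Delta$.*

*Proof.* For real $b>v$,
$$\frac{d}{dt}\arg(Z-b)=\pi r+\operatorname{Im}\frac{b^2+\eta_0+i\Delta}{Z-b}+g(v-b)\operatorname{Im}\frac1{Z-b}.$$
The last term is nonnegative. Average over $b$ with a smooth probability density supported in $(v,v+1)$. The middle term becomes the imaginary part of the Cauchy transform of a smooth compactly supported function, and so it is bounded uniformly in $Z$. Now integrate in time, using $0<\arg(Z-b)<\pi$. ∎

Thus $q,g,j\le C\kappa$, and the initial value problems considered below have global solutions.

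**Lemma 2 (clamping).** *Let $\eta_0\le0$, $g\ge0$, $B\ge v$ and $V(t_0)\le B$. Suppose that $g(t)\ge4B$ whenever $t_0+1/(2B)<t\le t_1$. Then on $[t_0,t_1]$,*
$$V\le2B,\qquad r(t)\le e^2\left[r(t_0)+\Delta(t-t_0)\right].$$

*Proof.* We have $\dot V\le V^2$ when $V\ge v$, so $V\le2B$ until time $t_0+1/(2B)$. After that time, $\dot V\le4B^2-gB\le0$ at $V=2B$. The positive part of $2V-g$ therefore has integral at most $2$, and the bound on $r$ follows from (2). ∎

The third estimate says that recruitment is permanent. It is proved in Appendix A.

**Lemma 3 (persistence).** *There are constants $\Theta$ and $g_1$, depending only on $\alpha,v,\tau$, with the following property for strong coupling. If (1) holds for $t\ge t_0$ and $g(x,t_0)\ge g_1$, then*
$$\bar g(x,t):=\frac1\Theta\int_t^{t+\Theta}g(x,t')\,dt'>2v\qquad\text{for all }t\ge t_0.$$

## III. Travelling waves

A *travelling wave invading* a uniform state is a nonconstant solution that depends only on $t-x/c$ and tends to that state as $t\to-\infty$. By reflection we take $c>0$. No condition is placed on the wake, so fronts, pulses and waves with oscillatory wakes are all included.

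**Theorem 1.** *Let $\kappa,\tau,\Delta,v>0$ and $\eta_0\in\mathbb R$.*

*(a) Every travelling wave invading a stable low-conductance state has speed*
$$c<c_{\max}:=v+\sqrt{v^2+16\pi^2r_*^2}\;\le\; v+\sqrt{v^2+16\,|v^2+\eta_0+i\Delta|}.$$

*(b) Suppose that the lowest uniform state is stable, and that*
$$F(g):=\int_{g_*}^g[\kappa f(g')-g']\,dg'$$
*is positive for some $g>g_*$. Then a travelling wave invading this state exists.*

**Theorem 2.** *In the strong coupling limit (7), the supremum of the speeds of travelling waves invading the rest state tends to $v-\alpha$. There is such a wave with speed $v-\alpha+o(1)$ which is a front, in the sense that $\bar g>2v$ at each site from some time on.*

We write $t$ for the wave variable and introduce
$$P=\kappa c\int_t^\infty e^{c(t-t')}r\,dt',\qquad Q=\kappa c\int_{-\infty}^te^{c(t'-t)}r\,dt'.$$
A wave then solves the six-dimensional system formed by (2) and
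$$(1+\tau\,d/dt)^2g=u:=\tfrac12(P+Q),\qquad \dot P=c(P-\kappa r),\qquad \dot Q=c(\kappa r-Q). \tag{10}$$
The eigenvalues $\mu$ at a uniform state satisfy
$$(1-\mu^2/c^2)(1+\tau\mu)^2\left[(\mu+\gamma)^2+4\pi^2r_*^2\right]=g_*(2v-g_*-\mu). \tag{11}$$
Multiply the right-hand side by a parameter in $[0,1]$. For a stable state no root can be imaginary, by (6). Counting roots when the parameter is zero shows that the equilibrium is hyperbolic, with exactly one unstable eigenvalue.

Every invading wave thus lies on one of the two branches of the unstable manifold. The unstable eigenvector has nonzero $g$-component, since (2) is stable when $g$ is frozen. We call the branch on which $g$ initially increases the *rising branch*.

### A. The speed limit

*Proof of Theorem 1(a).* The second inequality follows from $r_*\le f(2v)$. Suppose that there is a wave with $c\ge c_{\max}$, and put
$$b=2v-g_*\ge0,\quad h=g-g_*,\quad \rho=r-r_*,\quad \widetilde V=V-V_*,\quad y=\widetilde V-h/2.$$
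Equations (2) become
$$\dot\rho=-\gamma\rho+2ry,\qquad \dot{\widetilde V}=(\widetilde V-\gamma-h)\widetilde V+\pi^2(r_*^2-r^2)+\tfrac12(b+\gamma)h. \tag{12}$$
Since $c>b$, comparing the two sides of (11) at $\mu=c$ and as $\mu\to\infty$ shows that the unstable eigenvalue exceeds $c$. On its eigenvector,
$$\rho=\frac{r_*(b-\mu)}{(\mu+\gamma)^2+4\pi^2r_*^2}\,h,\qquad 2r_*y=(\mu+\gamma)\rho.$$
So $y$ and $h$ have opposite signs near $-\infty$. Let $\sigma$ be the sign of $h$ there, put $H=\sigma h$, and let $(-\infty,t_0)$ be the maximal interval on which $\sigma y<0$.

On this interval $\sigma\rho<0$ by (12), and so $\sigma(Q-g_*)<0$. As $\dot u=c(u-Q)$, the function $\sigma(u-g_*)$ stays positive and has logarithmic derivative greater than $c$. Convolving with $s$ gives
$$H>0,\qquad \dot H\ge cH,\qquad \int_{-\infty}^tH\le H/c.$$

Both forcing terms in the equation for $\widetilde V$ have sign $\sigma$. Hence $\sigma\widetilde V\ge0$, and so $|y|\le H/2$. The equation for $\rho$ now gives $\frac{d}{dt}|\log(r/r_*)|\le H$, and therefore $|\log(r/r_*)|\le H/c$. It follows that
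$$|r^2-r_*^2|\le(e^2-1)\,r_*^2H/c.$$
For $\sigma=1$ this is immediate, because $r<r_*$. For $\sigma=-1$ we use $g\geq0$, which gives $H\le g_*\le c$.

Suppose that $t_0<\infty$. Then $y(t_0)=0$ and $\sigma\dot y(t_0)\ge0$. However, $b-h/2\le2v$, so at $t_0$ equation (12) gives
$$\sigma\dot y=\pi^2|r^2-r_*^2|+\tfrac12(b-h/2)H-\tfrac12\dot H<\frac H2\left(\frac{16\pi^2r_*^2}{c}+2v-c\right)\le0.$$
Hence $t_0=\infty$ and $H$ grows exponentially. This contradicts $0\le g\le C\kappa$. ∎

### B. Existence

We use shooting, a standard method for neural fields with exponential kernels [19, 20]. On the rising branch, $Q$ and $g$ are positive and the orbit can be continued for as long as $P>0$. Let $\mathcal S$ be the set of speeds for which $P$ reaches zero. Let $\mathcal F$ be the set for which $P$ stays positive and is unbounded.

The set $\mathcal S$ is open, because $\dot P=-c\kappa r<0$ at a zero of $P$. While $P>0$, Lemma 1 bounds $\kappa c\int_t^{t''}e^{c(t-t')}r\,dt'$ by a constant $\overline P$, locally uniformly in $c$. Hence $c\in\mathcal F$ exactly when $P$ exceeds $\overline P$ before it vanishes, and so $\mathcal F$ is open too.

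For a speed in neither set, $P$ is positive and bounded. It is then given by its integral formula, and the orbit is a travelling wave. In particular, *every positive boundary point of $\mathcal F$ is a wave speed*.

*Proof of Theorem 1(b).* The hypothesis forces $g_*<2v$, since $f$ decreases beyond $2v$. The argument of §III A with $\sigma=1$ uses only the differential equations, and it shows that $[c_{\max},\infty)\subset\mathcal F$. It remains to show that small speeds are not in $\mathcal F$.

Choose a regular value $E_0>0$ of $F$ that is attained beyond $g_*$, and let $g_0$ be the first point at which it is attained. Since $g_*$ is the lowest state, $F<E_0$ on $(-\infty,g_0)$.

While $P>0$ and $u\le g_0+1$, we have $|\dot u|\le cu$, and so $|g-u|+|\dot g|=O(c)$. For frozen $g$ the equilibrium of (2) attracts at the rate $\Delta/(\pi f(g))$, so $Z$ follows it with error $O(c)$. In the slow time $\xi=ct$,
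$$u_{\xi\xi}=u-\kappa r=-F'(u)+O(c).$$

The energy $\frac12u_\xi^2+F(u)$ starts at zero, and $u<g_0$ as long as the energy is below $E_0$. If the energy reaches $E_0$, the orbit is on the part of that level curve with $u\le g_0$. This curve contains no equilibrium, and the conservative flow along it reaches $u=-1$ in bounded slow time. For small $c$ the true orbit follows it until $P$ vanishes. Thus either $P$ is bounded or it vanishes, and $c\notin\mathcal F$. ∎

### C. Strong coupling

*Proof of Theorem 2.* In terms of $r/\Delta$, the system (2), (10) depends smoothly on $(\delta,\Delta)$ up to $(0,0)$. Its unstable manifold therefore converges to that of the limit system, locally uniformly in $c$, up to any time at which the limit orbit is finite.

In the limit system $Q=0$ and, after a time shift, $g=\pm e^{ct}$ and $P=2(1+\tau c)^2g$. The falling branch has $P<0$, so the nearby branches are not waves. On the rising branch, $\varrho=(V+\alpha)/g$ satisfies
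$$\dot\varrho=g\varrho(\varrho-1)+(c+2\alpha)(\varrho_0-\varrho),\qquad \varrho(-\infty)=\varrho_0=\frac{v+\alpha}{c+2\alpha}. \tag{13}$$
For $c=c_0:=v-\alpha$ we obtain the exact solution $V=g-\alpha$. Fix a small $\nu>0$.

For $c>c_0$, equation (13) gives $0<\varrho\le\varrho_0<1$. Hence
$$\dot V\le g\,[v+\alpha-(1-\varrho_0)(V+\alpha)],$$
so $V$ is bounded. It follows that $V\to v$ and $r/\Delta\to0$. The limit orbit therefore enters the open set
$$V<2v,\qquad r/\Delta<1,\qquad g,\ j,\ P/2>4v+1.$$
For $\delta<1$ and $Q\geq0$ this set is forward invariant under the full system, and $P\to\infty$ in it. By compactness, $[c_0+\nu,3v]\subset\mathcal F$ for strong coupling. Larger speeds are excluded by Theorem 1(a), since $c_{\max}\to2v$.

For $c=c_0-\nu$ we have $\varrho\ge\varrho_0>1$, so
$$\dot V\ge(1-1/\varrho_0)(V+\alpha)^2-2\alpha(V+\alpha).$$
As $V+\alpha\ge g$, the limit orbit blows up at a finite time $t_s$. Suppose that, in the full system, $P>0$ until time $t_s+1$. Since $\dot u\le cu$, both $P$ and $g$ are bounded up to that time, independently of $\kappa$.

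For strong coupling, $V$ exceeds any prescribed level before $t_s$. Normalise $\phi=1$ at such a moment. If the level is high enough, (8) makes $\operatorname{Re}\phi$ vanish within unit time, so $\int r\ge1/2$ over that interval. By (10) this lowers $P$ by an amount of order $\kappa$, a contradiction. Thus $c_0-\nu\in\mathcal S$.

There is therefore a wave with $|c-c_0|<\nu$. If $\nu$ is small, this wave follows the exact solution $V=g-\alpha$ until $g$ exceeds $g_1$. Lemma 3 then shows that it is a front. ∎

## IV. Saltatory invasion

We now turn to the initial value problem in the regime (7). Its solution is described by two auxiliary problems.

The first is the response of one resting neuron to a synaptic pulse $g=a\,s(t)$. Let $\Phi(t;a)$ solve
$$\ddot\Phi+(a\,s(t)-2v)\dot\Phi+k^2\Phi=0,\qquad \Phi(0)=1,\quad \dot\Phi(0)=v+\alpha. \tag{14}$$
The *latency* $T(a)\in(0,\infty]$ is the first zero of $\Phi$. Weak pulses do not make the neuron fire, and strong pulses clamp it. The following is proved in Appendix B.

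**Lemma 4.** *The latency attains its minimum $T_*$ over $a\ge0$ at a unique amplitude $a_*>0$, and $\beta:=\frac12a_*^2T''(a_*)>0$.*

The second problem has no parameters:
$$S'=e^{-G},\qquad G''=\sqrt S,\qquad S(0)=G(0)=G'(0)=0. \tag{15}$$
Since $G$ is convex and increasing, $\Sigma=S(\infty)$ is finite. We set
$$M_*=2\sqrt\Sigma\,(\tau/\beta)^{2/5}.$$

A *stimulus* is a real, compactly supported $C^2$ function $U$ with a unique global maximum at $x=0$, such that $U(0)>2\alpha$ and $U''(0)<0$. The tissue is in the rest state for $t<0$, and $Z(x,0)=Z_*+U(x)$.

**Theorem 3.** *Fix $0<\alpha<v$, $\tau>0$, a stimulus $U$ and a tolerance $\nu\in(0,1)$, and let $\eta_0=-\alpha^2$. There are $\kappa_0,\delta_0>0$ such that, whenever $\kappa\ge\kappa_0$ and $0<\kappa\Delta\le\delta_0$, there exist points $(x_n,t_n)$ with the following properties for all $n\ge1$.*

*(i) The period and the jump length satisfy*
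$$|t_{n+1}-t_n-T_*|\le\nu,\qquad \Big|x_{n+1}-x_n-\tfrac45\log\kappa-\log\frac{M_*}{2a_*}\Big|\le\nu.$$

*(ii) The measure $\kappa^{1/5}r\,dx\,dt$ on the rectangle $|x-x_n|\le\frac25\log\kappa$, $t_n\le t\le t_{n+1}$ has mass within $\nu$ of $M_*$. All but $\nu$ of this mass lies within distance $\nu$ of $(x_n,t_n)$.*

*(iii) For $x\ge x_n+1$ and $t\le t_n$, we have $r\le C\Delta$ and $g\le C(e^{x_n-x}+\kappa\Delta)$, where $C$ depends only on $\alpha,v,\tau$.*

*(iv) For $0\le x\le x_n$ and $t\ge t_n+1$, we have $\bar g>2v$.*

*A corresponding sequence runs to the left. Moreover, with*
$$c_\pm=(1\pm\nu)\frac{4\log\kappa}{5T_*},$$
*we have $\bar g>2v$ on $|x|\le c_-t$ and $g\le 2C\kappa\Delta$ on $|x|\ge c_+t$, for all sufficiently large $t$.*

Together with Theorem 2, this shows that the ratio of the invasion speed to the speed of any travelling wave invading the rest state tends to infinity.

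The exponent has a simple explanation. Firing starts at the site that receives amplitude $a_*$. Since the latency is quadratic there, it covers a width $\varepsilon$ in a time $\varepsilon^2$. In that time these spikes deliver an integrated conductance of order $\kappa\varepsilon\cdot\varepsilon^4$, and this stops the volley when $\kappa\varepsilon^5\approx1$. The resulting pulse has amplitude of order $\kappa\varepsilon e^{-|x|}$, which equals $a_*$ at a distance of about $\frac45\log\kappa$.

For the proof we put
$$\varepsilon=\kappa^{-1/5},\qquad L=\tfrac45\log\kappa,\qquad T^\sharp=T_*+1,$$
so that $e^L=\varepsilon^{-4}$ and $\Delta=o(\varepsilon^5)$.

The following conditions describe the tissue at the onset of a volley. Let $K\ge\max(1,v)$. A point $(x_0,t_0)$ with $x_0\ge-1$ and $t_0>0$ is *$K$-primed* if, writing $\xi=x-x_0$:

- **(P1)** For all $t\le t_0$, we have $g(x_0,t)\le K$, and $r\le K\Delta$ for $\xi\ge1$.
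- **(P2)** $j(x_0,t_0)\le\varepsilon^{-3}$.
- **(P3)** At time $t_0$, we have $V\le K(1+\xi^{-2})$ and $r\le K\Delta(1+\xi^{-4})$ for $\xi\ge-L/2$.
- **(P4)** At time $t_0$, we have $|(Z-v)^{-1}-p(\xi)|\le K\Delta$ for $|\xi|\le1/K$. Here $p$ is a real $C^2$ function with $p(0)=p'(0)=0$ and $1/K\le p''\le K$.

The subsequent firing in the wake $\xi<-L/2$ will be controlled by Lemma 1 alone. This is what allows the argument to be repeated indefinitely.

In the next two lemmas we fix $K$ and take a sequence of parameters satisfying (7), each with a $K$-primed point, which we move to the origin. We pass to a subsequence along which
$$\varepsilon^{-2}p(\varepsilon y)\to p_\infty(y)$$
locally uniformly. The limit is strictly convex and satisfies $p_\infty\ge y^2/(2K)$. Constants may depend on $K$ and $p_\infty$ unless stated otherwise. We write $N(x,t)=\int_0^tr(x,t')\,dt'$.

### A. A single volley

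**Lemma 5.** *We have $r\le C\Delta$ for $1\le|x|\le L/2$ and $0\le t\le T^\sharp$. On $[-1,1]\times[0,T^\sharp]$, the measure $\varepsilon^{-1}r\,dx\,dt$ converges weakly to a point mass $M>0$ at the origin. If $p_\infty=\beta y^2$, then $M=M_*$.*

*Proof.* **Step 1: the conductance during the volley.** Write $x=\varepsilon y$ and $t=\varepsilon^2u$. Fix $u_1\ge2$, put $R^2=4Ku_1$, and consider $0\le u\le u_1$.

If $x\ge-L/2$ and $|x|\ge R\varepsilon$, then $B=K(1+x^{-2})$ satisfies $1/(2B)\ge u_1\varepsilon^2$ for small $\varepsilon$. The lower bound on $g$ in Lemma 2 is then not needed, and (P3) gives
$$r\le C\Delta(1+x^{-4}). \tag{16}$$

The conductance in the core $|y|\le R$ has four sources.

- Spikes before time $0$ contribute $O(\varepsilon^{-1})$, by (P1), (P2) and (4).
- Later spikes in $x<-L/2$ contribute $O(\kappa\varepsilon^2e^{-L/2})=O(\varepsilon^{-1})$, by Lemma 1.
- The sites in (16) contribute $o(1)$.
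- The rest comes from the core itself, where $w=\frac12+O(\varepsilon)$ and $s(t)=\tau^{-2}t\,(1+O(\varepsilon^2))$.

Adding these and integrating in time gives
$$\int_0^{\varepsilon^2u}g\,dt=G_\varepsilon(u)+O(\varepsilon),\qquad 2\tau^2G_\varepsilon''(u)=\int_{-R}^RN(\varepsilon y,\varepsilon^2u)\,dy,$$
with $G_\varepsilon(0)=G_\varepsilon'(0)=0$. By Lemma 1, $G_\varepsilon''$ is bounded. Let $G$ be any $C^1$ limit point, and put $S(u)=\int_0^ue^{-G}$.

**Step 2: the limit equation.** In the core, normalise $\phi=(Z-v)^{-1}$ and $\dot\phi=-1$ at time $0$. Then (8) and (P4) give, uniformly,
$$\dot\phi\to-e^{-G(u)},\qquad \varepsilon^{-2}\phi\to p_\infty(y)-S(u). \tag{17}$$
In particular $\operatorname{Re}\phi$ is strictly decreasing, so $\phi$ crosses the imaginary axis at most once. For $y\neq0$ it follows that $N\to1$ if $p_\infty(y)<S(u)$, and $N\to0$ if $p_\infty(y)>S(u)$.

The level sets of $p_\infty$ have measure zero. Also $\{p_\infty<S(u)\}\subset[-R,R]$, because $S\le u_1$. Dominated convergence therefore yields
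$$S'=e^{-G},\qquad 2\tau^2G''=|\{y:p_\infty(y)<S\}|,\qquad S(0)=G(0)=G'(0)=0. \tag{18}$$
With $S$ as independent variable, this system is locally Lipschitz in the unknowns. Its solution is thus unique and independent of $u_1$, and no further subsequence is needed.

As $G$ is convex and increasing, $S(\infty)$ is finite. Put $M=|\{p_\infty<S(\infty)\}|>0$. If $p_\infty=\beta y^2$, rescaling both $u$ and $S$ by $(\tau^4\beta)^{1/5}$ turns (18) into (15), and gives $M=M_*$.

**Step 3: the volley stops.** The spikes fired in the core during $0\le u\le1$ have mass at least $m\varepsilon$. Since all other spikes can only add to the conductance,
$$g(x,t)\ge m\,\varepsilon^{-4}\,t\,e^{-|x|}\qquad\text{for }x\in\mathbb R,\quad 2\varepsilon^2\le t\le T^\sharp. \tag{19}$$

Take $R_1$ large. For $R_1\varepsilon\le|x|\le L/2$, the choice $B=K(1+x^{-2})$ satisfies
$$1/(2B)\ge2\varepsilon^2,\qquad 8B^2e^{|x|}\le m\varepsilon^{-4}.$$
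By (19) and Lemma 2, the bound (16) holds at these sites up to time $T^\sharp$. This proves the first assertion. It also shows that the sites with $R_1\varepsilon\le|x|\le1$ carry a mass $O(\Delta\varepsilon^{-3})=o(\varepsilon)$.

Finally, fix $y\neq0$ with $p_\infty(y)\ne S(\infty)$. Choose $u_1$ so large that $p_\infty(y)-S(u_1)$ has its limiting sign and
$$e^{-G(u_1)}<\tfrac12|p_\infty(y)-S(u_1)|,\qquad mu_1>5.$$
At time $u_1\varepsilon^2$, (17) and (9) give $V\le\varepsilon^{-2}$ and $r\le C\Delta\varepsilon^{-4}\to0$. By (19), Lemma 2 applies with $B=\varepsilon^{-2}$, so $r\to0$ uniformly from then until $T^\sharp$.

Hence, for every fixed $t\in(0,T^\sharp]$, $N(\varepsilon y,t)$ converges for almost every $y$ to the indicator function of $\{p_\infty<S(\infty)\}$. Lemma 1 allows dominated convergence on $|y|\le R_1$, which completes the proof. ∎

### B. The next volley

We now normalise $\phi(x,0)=1$. The *successor* of the primed point is the earliest point $(x_1,t_1)$ with $x_1\ge L/4$ at which $\operatorname{Re}\phi$ vanishes.

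**Lemma 6.** *There is a constant $K_0$, depending only on $\alpha,v,\tau$, such that far enough along the sequence the successor exists, is unique and is $K_0$-primed. Moreover,*
$$t_1\to T_*,\qquad x_1-L\to\log\frac{M}{2a_*},$$
*and its function $p$ in (P4) satisfies $\varepsilon^{-2}p(\varepsilon y)\to\beta y^2$ locally uniformly.*

*Proof.* **Step 1: the tissue ahead is near rest.** By (P1) and the form of $w$,
$$q\le K\delta,\qquad g\le Ke^{2-x}+K\delta\qquad\text{for }x\ge1,\ t\le0. \tag{20}$$
By (4), the functions $g,g_x,g_{xx}$ therefore tend to zero uniformly on $x\ge L/4$, $t\le0$. These sites lie outside the support of the stimulus, and $-\alpha$ is an exponentially attracting equilibrium of $\dot Z=Z^2-\alpha^2$. Equation (1) and its first two $x$-derivatives then give
$$Z+\alpha,\ Z_x,\ Z_{xx}\to0,\qquad r\le\Delta/(\pi\alpha), \tag{21}$$
uniformly on that set. The last bound uses $2V-g\le-\alpha$ in (2).

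**Step 2: the pulse sent by the volley.** For $x>1$ and $0\le t\le T^\sharp$, write
$$g=e^{L-x}A(t)+g^+,\qquad A(t)=\frac{\varepsilon^4}2\int_{-\infty}^1e^{x'}q\,dx',\qquad g^+=\int_1^\infty w(x-x')\,q\,dx'.$$
Spikes before time $0$ contribute $O(\varepsilon)$ to $A$, by (P1) and (P2). So do later spikes in $x'<-L/2$, by Lemma 1. Lemma 5 therefore gives $A\to\frac12Ms$ uniformly. Also
$$|g^+|,\ |g^+_x|,\ |g^+_{xx}|\le\bar q(t):=\sup_{x\ge1}q(x,t).$$

Put $\bar x=L+\log(M/2a_*)$. Choose $\ell\ge1$, depending only on $\alpha,v,\tau$, so that $\frac12a_*e^\ell s(t)\ge4v$ for $1/(2v)\le t\le T^\sharp$. Lemma 2 with $B=v$ gives
$$V\le2v,\qquad r\le C\Delta\qquad\text{for }L/4\le x\le\bar x-\ell,\quad 0\le t\le T^\sharp, \tag{22}$$
with $C$ independent of $K$. At these sites $\arg\phi=O(\Delta)$, so $\operatorname{Re}\phi>0$. Combining (22) with Lemma 5 and (P1), we get $q\le C\delta$ for $1\le x\le\bar x-\ell$.

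**Step 3: the latent period.** Let $\mathcal X=[\bar x-\ell,\infty)$. Let $t_1\le T^\sharp$ be the largest time such that
$$\operatorname{Re}\phi>0\ \text{ on }\mathcal X\times[0,t_1),\qquad \int_0^{t_1}\bar q\,dt\le\sqrt\delta. \tag{23}$$
Then $g-a_*e^{\bar x-x}s$ and its first two $x$-derivatives tend to zero in $L^1(0,t_1)$, uniformly on $\mathcal X$. By (21) and Gronwall's inequality,
$$(\phi,\dot\phi)(x,t)-(\Phi,\dot\Phi)(t;a_*e^{\bar x-x})\to0 \tag{24}$$
uniformly on $\mathcal X\times[0,t_1]$, together with two $x$-derivatives.

In particular $|\operatorname{Re}\phi|+|\operatorname{Re}\dot\phi|\ge2m$, for some $m\in(0,1)$ independent of $K$. Once $\operatorname{Re}\phi$ has fallen to $m$, it must continue to fall at rate at least $m$. Hence
$$\operatorname{Re}\phi(x,t)\ge\min\{m,\ \operatorname{Re}\phi(x,t_1)+m(t_1-t)\}. \tag{25}$$
From (9), and from an integration by parts in (3), we have on $\mathcal X$
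$$N\le\min\Big\{\frac12,\frac{C\Delta}{\operatorname{Re}\phi}\Big\},\qquad q\le K\delta+\frac{\kappa}{\tau^2}\int_0^tN\,dt'. \tag{26}$$
It follows that $\bar q(t)\le C\delta\,(1+|\log(t_1-t)|)$. Thus $\int_0^{t_1}\bar q\le C\delta<\sqrt\delta$, and the second condition in (23) is not the one that limits $t_1$.

Since $\Phi(t;a_*)<0$ just after $T_*$, (24) gives $\limsup t_1\le T_*$. It also bounds $\operatorname{Re}\phi$ away from zero when $x-\bar x$ is large. So $\operatorname{Re}\phi$ vanishes at some point $(x_1,t_1)$, with $x_1-\bar x$ bounded. By Lemma 4, the only zero of $\Phi(t;a)$ with $t\le T_*$ is $(T_*,a_*)$. Therefore $t_1\to T_*$ and $x_1-\bar x\to0$.

**Step 4: the successor is primed.** Put $\xi=x-x_1$. At time $t_1$ and near $\xi=0$, define $p=-\operatorname{Re}\phi/\operatorname{Re}\dot\phi$. This function is nonnegative and vanishes at $0$, so $p'(0)=0$. By (24) it converges in $C^2$ to
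$$-\Phi(T_*;a_*e^{-\xi})/\dot\Phi(T_*;a_*e^{-\xi}),$$
whose second derivative at $0$ is $a_*^2T''(a_*)=2\beta$. Together with (9), this proves (P4) and the convergence to $\beta y^2$.

The same convergence, with (25), gives
$$\operatorname{Re}\phi\ge m\min\{1,\ \xi^2+t_1-t\}\qquad\text{on }\mathcal X\times[0,t_1], \tag{27}$$
where $m$ is again independent of $K$. In particular the successor is unique. Condition (P3) follows from (9) and (27) on $\mathcal X$, and from (22) on $[x_1-L/2,\bar x-\ell]$. The bound on $r$ in (P1) follows from (9), (21) and (27).

By (26) and (27), $q\le C\delta\,(1+\log_+(1/|\xi|))$ on $\mathcal X$, so $g^+(x_1,t)\to0$ uniformly for $0\le t\le t_1$. Together with (20), this gives $g(x_1,t)\le a_*\max s+1$ for all $t\le t_1$, which completes (P1).

For (P2), the sites $x\le1$ contribute $O(\kappa e^{-x_1})=O(\varepsilon^{-1})$ to $j(x_1,t_1)$, by Lemma 1. On $\mathcal X$ we have $N\le C\min\{1,\Delta(1+\xi^{-2})\}$, so the sites $x\ge1$ contribute $O(\delta+\kappa\sqrt\Delta)=o(\varepsilon^{-5/2})$. This proves (P2). None of the constants obtained for (P1)–(P4) depends on $K$. ∎

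### C. Ignition and iteration

*Proof of Theorem 3.* To start the process, we repeat Steps 3 and 4 of Lemma 6 from the moment of the stimulus, with $\mathcal X=\mathbb R$, $A=0$, $g^+=g$ and $\bar q=\sup_xq$. The limit in (24) is now
$$e^{vt}\left[\cosh\alpha t-\Big(\frac{U(x)}\alpha-1\Big)\sinh\alpha t\right].$$
This function first vanishes at $x=0$, at the time $T_U$ given by $\coth\alpha T_U=U(0)/\alpha-1$. The zero is simple in $t$, and at that time it is a unique nondegenerate minimum in $x$. Outside the support of $U$ the function is at least $1$. These are the only properties of the limit used to verify (P1)–(P4). With $T_U+1$ in place of $T^\sharp$, we obtain a $K_U$-primed point $(x_0,t_0)\to(0,T_U)$, where $K_U$ depends on the stimulus but not on $\kappa$ or $\Delta$.

Let $K=\max(K_U,K_0)$. For strong coupling, every $K$-primed point has a $K_0$-primed successor, since a sequence of counterexamples would contradict Lemma 6. This defines $(x_n,t_n)$ for all $n\ge0$.

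Now take any sequence of parameters satisfying (7), and any accompanying sequence of indices $n\ge1$. Lemma 6 at index $n-1$ gives a subsequence along which $p_\infty=\beta y^2$ at index $n$. Lemmas 5 and 6 at index $n$ then give (i) and (ii), with errors tending to zero; for (ii) we also use $\Delta L=o(\varepsilon)$. As the sequences were arbitrary, the errors tend to zero uniformly in $n$. In the same way, $x_1-x_0=L+O(1)$.

Statement (iii) is (P1) together with (20). By (19), for strong coupling we have $g(x,t_n+1)\ge g_1$ whenever $|x-x_n|\le3L/4$, for all $n\ge0$. Consecutive intervals of this form overlap, so Lemma 3 gives (iv).

The sequence running to the left is obtained by reflecting $U$. The assertion about $c_\pm$ follows from (i), (iii) and (iv), applied with a smaller tolerance. ∎

## V. Discussion

We have shown that, in a strongly coupled next generation neural field, the speed of travelling fronts and the speed of invasion are of different orders. The first saturates at $v-\alpha$, while the second grows like $\log\kappa$. In this regime even a complete continuation of the waves invading the rest state would not reveal how fast a local stimulus spreads.

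Both effects come from the combination of spike dynamics and reversal potential introduced in [15]. The limit $v-\alpha$ is the exponential growth rate of conductance beyond which a neuron is clamped before it can fire. The jump length is set by a volley that cuts itself off, in which a strip of width of order $\kappa^{-1/5}$ fires within a time of order $\kappa^{-2/5}$.

The results have several limitations. They concern the mean field equations, and a finite network would need many neurons within the width of a volley to reproduce them. The constants $\kappa_0$ and $\delta_0$ come from compactness, so we do not know how strong the coupling must be before the invasion overtakes the fronts. We have not determined the stability of the waves in Theorems 1 and 2, and the wave of Theorem 1(b) may be a pulse.

In the wake we have proved only that the time-averaged conductance stays above $2v$. It would be interesting to know whether the wake can settle into a periodic pattern, which would give a defect of the kind observed numerically in [15]. The factor $4/5$ uses the exponential kernel, the linear onset of the synapse and one space dimension, and other choices remain to be studied. The plane is of particular interest, because a volley there delivers the optimal amplitude to a whole circle of sites.

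## Appendix A: Persistence of activity

We prove Lemma 3. Here $k=\sqrt{v^2-\alpha^2}>0$, and the constants $C$ and $m$ are independent of $\Theta$. Let $\Theta$ be large and put $g_1=3ve^{3\Theta/\tau}$. By (4), $g(x,\cdot)>2v$ on $[t_0,t_0+3\Theta]$.

Suppose that $\bar g(x,\cdot)$ later falls to $2v$, and relabel the first such time as $0$. Then $t_0<-2\Theta$. By (4), there is an interval of sites around $x$, of length depending only on $k$ and $v$, on which
$$\int_{-\Theta}^0g\,dt\ge(2v-k/2)\Theta,\qquad \int_0^\Theta g\,dt\le(2v+k/2)\Theta. \tag{A1}$$
At these sites the inequality $\tau\dot g\ge-g$ gives $g\le C\Theta$ on $[0,\Theta-\frac12]$. It also gives a bound $g\le C_\Theta$ on $J=[-\Theta-2,\Theta-\frac12]$.

Fix one such site. We claim that every real solution of (8), with this $g$ and with $\Delta=0$, has a zero in $[-\Theta-1,\Theta-1]$. Otherwise $Y=-\dot\phi/\phi$ is finite there and solves
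$$\dot Y=Y^2+(2v-g)Y+k^2.$$
It can cross zero only upwards, so there are two cases.

*Case 1: $Y(1)<0$.* Then $X=-Y$ is positive on $[-\Theta-1,1]$ and satisfies $\dot X\le-X^2+2vX-k^2$. This forces $X(-\Theta)\le2v+1$. It also forces $X(0)\ge m$, since otherwise $X$ would vanish before time $1$. On the other hand,
$$\frac{d}{dt}\log X=2v-g-X-\frac{k^2}X\le2v-2k-g.$$
By (A1), $X(0)\le X(-\Theta)e^{-3k\Theta/2}$, which is impossible for large $\Theta$.

*Case 2: $Y(1)\ge0$.* Then $Y\ge0$ on $[1,\Theta-1]$. With $Y_0=k^2/(4v+2k)$ we have
$$\frac{d}{dt}\log(Y+Y_0)\ge2v+k-g.$$
By (A1), $Y(\Theta-2)\ge me^{k\Theta/2}$ for large $\Theta$. Since $g\le C\Theta$ on $[\Theta-2,\Theta-1]$, the solution blows up in that interval. This proves the claim, and we now fix $\Theta$.

Return to $\Delta>0$, and suppose that $\int_Jr<1/2$ at one of these sites. Then $\arg\phi$ varies by less than $\pi/2$ on $J$. After multiplying $\phi$ by a constant, its real and imaginary parts are both nonnegative on $J$, and $|\phi|^2+|\dot\phi|^2=1$ at the left end.

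One of the two parts has initial data of norm at least $1/\sqrt2$. It lies within $O(\Delta)$ of the solution with the same data and $\Delta=0$. That solution has a zero at distance at least $1/2$ from the ends of $J$. As $g\le C_\Theta$, it takes a value below $-m_\Theta$, for some $m_\Theta>0$. For small $\Delta$ this is a contradiction.

Hence $\int_Jr\ge1/2$ on the whole interval of sites. By (3), $\bar g(x,0)$ is then at least a fixed positive multiple of $\kappa$. For large $\kappa$ this contradicts $\bar g(x,0)=2v$. ∎

## Appendix B: The optimal amplitude

We prove Lemma 4. Here $g=as$, and the voltage $V=v-\dot\Phi/\Phi$ solves
$$\dot V=V^2-\alpha^2+g(v-V),\qquad V(0)=-\alpha.$$
It can cross $v$ only upwards. Since $g\to0$, it blows up if and only if it makes this crossing. Until the crossing $V$ increases with $a$, and for large $a$ it passes the threshold $\alpha$ and so reaches $v$.

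Thus $T$ is finite exactly on an open interval $(a_0,\infty)$, where it is smooth because the zeros of $\Phi$ are simple. It tends to infinity as $a\downarrow a_0$ by continuous dependence, and as $a\to\infty$ by Lemma 2. It is therefore enough to show that $T''>0$ at every critical point.

At a critical point $\Phi_a(T)=0$, so $\chi=\Phi_a/\Phi$ is smooth on $[0,T]$, and $T''=-\Phi_{aa}(T)/\dot\Phi(T)$. Put
$$E=\exp\int_0^t(g-2v),\qquad \psi=\partial_aV=-\dot\chi,\qquad \Psi=E\Phi^2\psi.$$
Differentiating (14) once and twice with respect to $a$ gives
$$\dot\Psi=Es\Phi\dot\Phi,\qquad \frac{d}{dt}\Big[E(\dot\Phi_{aa}\Phi-\Phi_{aa}\dot\Phi)\Big]=-2Es\Phi\dot\Phi_a.$$
Now $\Psi(0)=\Psi(T)=0$, and $\dot\Phi$ changes sign exactly once, from positive to negative. Hence $\Psi>0$ on $(0,T)$. Substituting $\dot\Phi_a=\chi\dot\Phi-\psi\Phi$ in the second identity and integrating by parts, we find
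$$E(T)\,\dot\Phi(T)^2\,T''=2\int_0^T\Psi\,(s-\psi)\,dt. \tag{B1}$$

It remains to show that $\omega=1-\psi/s$ is nonnegative and not identically zero. We have
$$\dot\psi=(2V-g)\psi+s(v-V).$$
Near $t=0$ this gives $\psi=O(t^2)$, so $\omega\to1$. As $t\uparrow T$, $V\to\infty$ while $\dot\psi$ stays bounded, so $\omega\to1/2$. In between,
$$\dot\omega=(\Lambda+V-v)\,\omega-\Lambda,\qquad \Lambda=V-g+b,\qquad b(t)=v-\frac{\dot s}s=v+\frac1\tau-\frac1t. \tag{B2}$$

The function $b$ is strictly increasing. Direct calculation, with $\Omega=V+\alpha-g$, gives
$$\dot\Omega=(V-\alpha)\Omega+g(b-\alpha),\qquad \dot\Lambda=(V-b)\Lambda+b^2-\alpha^2+\dot b.$$
Since $\Omega(0)=0$, the first equation shows that $\Omega<0$ for $t>0$ as long as $b\le\alpha$. During that time $\Lambda=\Omega+b-\alpha<0$. Once $b\ge\alpha$, the second equation allows $\Lambda$ to cross zero only upwards. As $\Lambda\to\infty$ at $T$, it changes sign exactly once, from negative to positive.

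By (B2), $\omega$ cannot become negative while $\Lambda<0$. If it were negative at a later time, it would stay negative up to $T$, contradicting $\omega\to1/2$. So $\omega\ge0$, with strict inequality near both ends, and (B1) gives $T''>0$. ∎
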